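\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\trn}{^{\scriptscriptstyle T}}
\newcommand{\om}{\omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{statement}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\title{On the attainable rate of local orbital stabilization of a circular motion of the dynamic Dubins car by three constant gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a recently proposed three-gain controller for a circular motion of the torque-driven Dubins car can be made. The rate in question is the local exponential rate at the nominal speed. It tends to zero when all gains are scaled up together, and it is bounded for rotation-invariant tunings. We show that every sufficiently large rate is nevertheless attained by positive gains, with equality in Liouville's bound. Up to a symmetry, all fast gains lie asymptotically on one curve. The best rate with gain ratio at most $\kappa$ grows as $\kappa^{3/2}$, and the best rate guaranteed under a relative error $\vartheta$ in the overall gain grows as $\ln(1/\vartheta)$. Both leading constants are identified. The construction extends to the gradient algorithm of adaptive estimation. For an open dense set of smooth periodic regressors in each dimension $n\ge3$, a constant positive definite gain assigns any sufficiently small self-conjugate Floquet multipliers with positive product, and the exponent $3/2$ is again sharp.
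\end{abstract}

\section{Introduction and Problem Settings}

Angelchev-Shiryaev, Aleshin, Shiriaev, Shamanaev and Freidovich \cite{Source} reduced orbital stabilization of a circular motion of the dynamic Dubins car to stabilization of a periodic system without drift, $\dot z=b(t)u$. They proved that no feedback $u=k\trn z$ with constant $k$ stabilizes it, and they used instead a law of the form
\begin{equation}\label{law}
u=-b(t)\trn Kz,\qquad K=\diag(k_1,k_2,k_3),
\end{equation}
with one particular choice of gains. We ask how far the convergence can be improved within this family.

If the gain may be any periodic function, controllability allows the Floquet multipliers to be made arbitrarily small \cite{Brunovsky}; see \cite{AG} for recent work on assigning transition matrices. For constant $K$ one expects a speed limit. Indeed, $\chi=Kz$ obeys $\dot\chi=-Kbb\trn\chi$, the error equation of the gradient algorithm with regressor $b$. Persistent excitation makes this equation exponentially stable \cite{Anderson,MorganNarendra}, but its convergence slows down when a scalar gain becomes large \cite{SondhiMitra}. The order of the worst rate over a class of regressors is found in \cite{CMP}. Faster convergence is usually sought by changing the algorithm, as in \cite{DREM}. We know of no earlier determination of the best rate over constant matrix gains for a given periodic regressor.

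The main result (Theorem~\ref{Thm:main}) shows that \emph{the expected speed limit does not exist}, and it gives matching bounds on the price of a high rate. Theorem~\ref{Thm:general} treats general regressors. The results are related to two other lines of work:
\begin{itemize}
\item overdamping of the wave equation can be overcome by non-uniform damping \cite{CastroCox}; here it is overcome by gains of different orders of magnitude;
\item the decay rates of a linear system can be nearly equalized by adding fast random rotations \cite{ACW}; here they are equalized exactly, and no signal is added.
\end{itemize}

The rest of this section recalls the model and states the tasks. Section~\ref{Sec:var} studies the variational dynamics at high gain, and Section~\ref{Sec:main} contains the main theorems. Section~\ref{Sec:comp} compares them with conventional tunings, and Section~\ref{Sec:concl} concludes. The proofs are in the Appendix.

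\subsection{Dynamics of the car near the circular motion}

Let $r_c>0$ be the radius of the circle, $\om>0$ the nominal angular velocity, and $J$ the moment of inertia. The torque $u$ does not change the speed of the car. As in the convergence statement of \cite{Source}, we consider motions without sliding at the nominal speed:
\begin{equation}\label{car}
\dot x=r_c\om\cos\theta,\qquad \dot y=r_c\om\sin\theta,\qquad J\ddot\theta=u .
\end{equation}
On such motions the three nontrivial transverse coordinates of \cite{Source} are $z_3=J(\dot\theta-\om)$ and
\[
z_1=\tfrac{J\om}{r_c}(x-r_c\sin\theta)+z_3\sin\theta,\qquad
z_2=-\tfrac{J\om}{r_c}(y+r_c\cos\theta)+z_3\cos\theta .
\]
The nominal orbit is the set $z=0$. Differentiation gives
\begin{equation}\label{nonlinear}
\dot\theta=\om+\frac{z_3}{J},\qquad
\dot z=\begin{bmatrix}\sin\theta\\ \cos\theta\\ 1\end{bmatrix}u
+\frac{z_3^2}{J}\begin{bmatrix}\cos\theta\\ -\sin\theta\\ 0\end{bmatrix}.
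\end{equation}
The controller under study is
\begin{equation}\label{controller}
u=-k_1z_1\sin\theta-k_2z_2\cos\theta-k_3z_3,\qquad k_1,k_2,k_3>0 .
\end{equation}
The choice made in \cite{Source} is $(k_1,k_2,k_3)=(4,5,3)$ for $\om=2$.

\subsection{Convergence rate and problem formulation}

The transverse linearization of \eqref{nonlinear}, \eqref{controller} is
\begin{equation}\label{closed}
\dot z=-b(t)b(t)\trn Kz,
\end{equation}
where $K$ is as in \eqref{law} and
\begin{equation}\label{bcar}
b(t)=[\sin\om t;\ \cos\om t;\ 1],\qquad T=2\pi/\om .
\end{equation}
We also consider \eqref{closed} for a general $T$-periodic $b:\R\to\R^n$ and a constant $K=K\trn>0$. Let $M$ be the monodromy matrix and $\rho(M)$ its spectral radius. The \emph{rate} and the \emph{gain ratio} are
\[
\la(K)\triangleq-\tfrac1T\ln\rho(M),\qquad \kappa(K)\triangleq\|K\|\,\|K^{-1}\| .
\]
For the car, $M$ is the derivative of the Poincar\'e map. Hence $\la(K)$ is the supremum of the exponents $\la'$ for which $|z(t)|\le Ce^{-\la't}|z(0)|$ holds, with some $C$, for all solutions of \eqref{nonlinear}, \eqref{controller} starting close enough to the orbit. Since $\rho(M)^n\ge\det M$, Liouville's formula gives
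\begin{equation}\label{Liouville}
\la(K)\le\frac1{nT}\int_0^Tb\trn Kb\,dt .
\end{equation}
For the car the right-hand side is $(k_1+k_2+2k_3)/6$. We address four tasks:
\begin{description}
\item[A:] decide whether $\la(K)$ is bounded, and whether \eqref{Liouville} is sharp for large gains;
\item[B:] locate the gains that give a high rate;
\item[C:] find the best rate when the gain ratio or the accuracy of the gain is limited; and
\item[D:] determine to what extent the answers depend on the special form \eqref{bcar}.
\end{description}

\section{Variational dynamics at high gain}\label{Sec:var}

Write $K=B\trn B$ and put $\xi=Bz$, $\vp=Bb$. Then \eqref{closed} becomes
\begin{equation}\label{xi}
\dot\xi=-\vp(t)\vp(t)\trn\xi .
\end{equation}
Its transition matrix $\Psi(t,s)$ has norm at most one for $t\ge s$. The behavior of \eqref{xi} is governed by the direction $e=\vp/|\vp|$.

\begin{lemma}\label{Lem:est}
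Let $\vp$ be $C^1$ and nowhere zero on $[t_-,t_+]$, and let $L=\int_{t_-}^{t_+}|\dot e|\,dt$.
\begin{enumerate}
\item $\bigl\|\Psi(t_+,t_-)-\bigl(I-e(t_-)e(t_-)\trn\bigr)\bigr\|\le2L+\exp\bigl(-\int_{t_-}^{t_+}|\vp|^2dt\bigr)$.
\item Suppose that $|\dot e|\le\de|\vp|^2$ with $0<\de\le\frac13$. Then every solution with $\xi(t_-)\perp e(t_-)$ satisfies $|e\trn\xi|\le\frac43\de|\xi|$ on the interval, and $|\xi(t_+)|\ge\exp(-2\de L)\,|\xi(t_-)|$.
\end{enumerate}
\end{lemma}

The second statement describes the familiar slow regime: the state is carried along almost orthogonally to $\vp$ and hardly decays. It leads to a general limitation.

\begin{theorem}\label{Thm:upper}
Let $n\ge2$, and let $b$ be periodic, $C^1$ and nowhere zero. Then, for every $K=K\trn>0$,
\[
\la(K)\le\frac{3\,\max|b|^2\,\max|\dot b|}{2\,\min|b|^3}\;\kappa(K)^{3/2}.
\]
\end{theorem}

To leave the slow regime, we make one component of $\vp$ much larger than the others. Then $e$ is almost constant, except near the zeros of that component, where it quickly turns through the angle $\pi$. As in the theory of avoided crossings \cite{Zener}, each turn is described by a universal planar problem:
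\begin{equation}\label{model}
\frac{d\xi}{ds}=-\psi(s)\psi(s)\trn\xi,\qquad \psi(s)=[\,s;\ \sqrt\al\,],\qquad s\in\R,\quad \al\ge0 .
\end{equation}

\begin{lemma}\label{Lem:model}
As $\Theta\to\infty$, the transition matrix of \eqref{model} over $[-\Theta,\Theta]$ tends to a matrix $\diag(0,\tau(\al))$, uniformly for bounded $\al$. The function $\tau$ has the following properties:
\begin{enumerate}
\item It is continuous on $[0,\infty)$ and analytic on $(0,\infty)$, with $\tau(0)=1$ and $\tau(\al)\to-1$ as $\al\to\infty$.
\item It has exactly one zero $\al_*$. This zero is simple, satisfies $\frac12<\al_*<1$, and is the value of $\al\ge0$ at which the lowest eigenvalue of
\[
H_\al=-\frac{d^2}{ds^2}+V_\al(s),\qquad V_\al(s)=\tfrac14(s^2+\al)^2-2s,
\]
on $L^2(\R)$ vanishes.
\end{enumerate}
\end{lemma}

Thus a weak crossing leaves the second coordinate unchanged, a strong one reverses it, and a crossing of strength $\al_*$ erases it. Successive crossings combine as follows.

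\begin{lemma}\label{Lem:product}
Let $f:[t_-,t_+]\to\R$ and $h:[t_-,t_+]\to\R^d$ be $C^1$. Suppose that the zeros $t_1<\dots<t_m$ of $f$ are interior and simple. For a $d\times d$ matrix $F$, put
\[
\vp=[\,\ep^{-3/2}f;\ \ep^{-1/2}Fh\,],\qquad
\al_j=\frac{|Fh(t_j)|^2}{|\dot f(t_j)|^{2/3}},\qquad
Q_j=I-\bigl(1-\tau(\al_j)\bigr)v_jv_j\trn,
\]
where $v_j=Fh(t_j)/|Fh(t_j)|$, and $Q_j=I$ if $\al_j=0$. Then
\[
\Psi(t_+,t_-)\to\diag(0,\,Q_m\cdots Q_1)\qquad\text{as }\ep\to0,
\]
uniformly for $F$ in bounded sets.
\end{lemma}

\section{Main Result}\label{Sec:main}

For the car, a shift of time by $T/4$ interchanges the roles of $k_1$ and $k_2$ and preserves the rate. We may therefore assume $k_1\ge k_2$.

\begin{theorem}\label{Thm:main}
Consider the car \eqref{car} with the controller \eqref{controller}, where $k_1\ge k_2>0$ and $k_3>0$. Let $\al_*$ be the constant of Lemma~\ref{Lem:model}, and put $\al(K)=(k_2+k_3)/(\om^2k_1)^{1/3}$.
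\begin{enumerate}
\item For every sufficiently large $\la$ there are gains with
\[
\la(K)=\la=\frac{k_1+k_2+2k_3}{6}.
\]
They can be chosen so that every solution of \eqref{closed} satisfies $z(t+3T)=e^{-3\la T}z(t)$.

\item If $\al(K)^3\ge9$, then $\la(K)\le2\om\,\al(K)^{-3/2}$. Along every sequence of gains with $\la(K)\to\infty$,
\begin{equation}\label{ridge}
k_1\to\infty,\qquad k_2\sim k_3\sim\frac{\al_*}{2}\,(\om^2k_1)^{1/3}.
\end{equation}

\item As $\kappa\to\infty$, the best rate with gain ratio at most $\kappa$ satisfies
\[
\sup_{\kappa(K)\le\kappa}\la(K)\sim\frac{\om}{6}\Bigl(\frac{\al_*\kappa}{2}\Bigr)^{3/2}.
\]

\item As $\vartheta\to0$, the best rate guaranteed under a relative error $\vartheta$ in the overall gain satisfies
\[
\sup_K\ \min_{1-\vartheta\le\zeta\le1+\vartheta}\la(\zeta K)=\frac{\om}{2\pi}\ln\frac1\vartheta+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{rem}
The law \eqref{ridge} has a simple meaning. The dominant component $\sqrt{k_1}\sin\om t$ vanishes twice per lap. The two crossings act along $[\sqrt{k_2};\sqrt{k_3}]$ and $[-\sqrt{k_2};\sqrt{k_3}]$. The condition $\al(K)=\al_*$ makes each crossing a projection, and $k_2=k_3$ makes the two directions orthogonal. In the limit, nothing survives a full lap.
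\end{rem}

We turn to Task D. Suppose that $b$ is smooth and that its Wronskian $\det[b,\dot b,\dots,b^{(n-1)}]$ is nonzero at some $t_0$. Then there are unique linear combinations $f_0,\dots,f_{n-1}$ of the components of $b$ with
\[
f_i(t)=(t-t_0)^i+O(|t-t_0|^n).
\]
We use the following nondegeneracy condition.
\begin{enumerate}
\item[(G)] For some such $t_0$, every zero $t\notin t_0+T\mathbb Z$ of $f_{n-1}$ satisfies $\dot f_{n-1}(t)\ne0$ and $f_{n-2}(t)\ne0$.
\end{enumerate}

\begin{theorem}\label{Thm:general}
Let $b:\R\to\R^n$ be $C^\infty$ and $T$-periodic, and let $K$ range over all constant symmetric positive definite matrices.
\begin{enumerate}
\item If $n\ge2$ and the Wronskian of $b$ is not identically zero, then $\sup_K\la(K)=\infty$.
\item If $n\ge3$ and {\em (G)} holds, then there are $\rho_0,C>0$ with the following property. Every self-conjugate list $\mu_1,\dots,\mu_n$ with $|\mu_i|\le\rho_0$ and $\Delta=\mu_1\cdots\mu_n>0$ is the list of Floquet multipliers of \eqref{closed} for some $K$ with $\kappa(K)\le C|\ln\Delta|^{2/3}$.
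\item Under the assumptions of statement 2, every sufficiently large rate is attained with equality in \eqref{Liouville}. Moreover, there are $C_1,C_2>0$ such that, for all large $\kappa$,
\[
C_1\kappa^{3/2}\le\sup_{\kappa(K)\le\kappa}\la(K)\le C_2\kappa^{3/2}.
\]
\end{enumerate}
\end{theorem}

\begin{rem}
Statement 1 covers every analytic periodic regressor with linearly independent components. In statement 2, the restriction $\Delta>0$ is forced by Liouville's formula.

Condition (G) is open in the $C^\infty$ topology: Rolle's theorem excludes further zeros of $f_{n-1}$ near $t_0$, and compactness applies elsewhere. It is also dense. One first perturbs $b$ to make the Wronskian nonzero at $t_0$, and then perturbs $f_{n-1}$ and $f_{n-2}$ away from $t_0$, using Sard's theorem.

The Fourier regressor $[1;\cos\om t;\sin\om t;\dots;\cos q\om t;\sin q\om t]$ satisfies (G) for every $q\ge1$. Indeed, for $t_0=0$ the function $f_{n-1}$ is a multiple of $(1-\cos\om t)^q$.
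\end{rem}

\section{Comparison with Conventional Tunings}\label{Sec:comp}

For the gains of \cite{Source}, after interchanging $k_1$ and $k_2$, we have $\al(K)^3=343/20>9$. Statement 2 of Theorem~\ref{Thm:main} gives $\la(K)<1$, whereas the bound \eqref{Liouville} equals $2.5$. It also gives $\la(\zeta K)<1/\zeta$ for all $\zeta\ge1$. For any fixed gains, the same statement shows that $\la(\zeta K)\to0$ as $\zeta\to\infty$.

The symmetry of the circle suggests taking $k_1=k_2$. In a rotating frame, \eqref{closed} is then time-invariant, with characteristic polynomial
\[
s^3+(k_1+k_3)s^2+\om^2s+k_3\om^2 ,
\]
which also occurs in the tuning of notch filters \cite{Karimi}. If all roots have real part at most $-\la\le0$, the coefficient of $s$ is at least $3\la^2$. Hence $\la(K)\le\om/\sqrt3$, with equality at $k_1=k_2=8k_3=8\om/(3\sqrt3)$. Any faster controller \eqref{controller} must therefore break the rotational symmetry.

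No tuning makes \eqref{controller} globally stabilizing. Substitution shows that $u=0$ on the straight motion $\theta\equiv0$, $y\equiv-r_c(2+k_3/k_2)$, so this motion is a closed-loop solution.

\section{Concluding Remarks}\label{Sec:concl}

The three-gain controller of \cite{Source} can be tuned to any sufficiently large local rate, with equality in the only bound that volume contraction imposes. Fast tunings are confined asymptotically to the curve \eqref{ridge}. A rate $\la$ requires a gain ratio of order $(\la/\om)^{2/3}$ and a relative accuracy of the overall gain of order $e^{-2\pi\la/\om}$, and both orders are sharp. Unbounded rates and the exponent $3/2$ persist for generic smooth periodic regressors in every dimension $n\ge3$.

These statements concern asymptotic rates. The constant in the exponential estimate and the neighborhood in which it holds depend on the gains, and the tuning uses knowledge of $b$. It remains open how fast the region of attraction changes along \eqref{ridge}, and whether the exponent $3/2$ stays sharp when (G) fails.

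\appendix

\section{Proof of Lemma~\ref{Lem:est}}
\begin{proof}
Let $|\xi(t_-)|=1$, so that $0<|\xi|\le1$ on the interval. Put $p=e\trn\xi$ and $\xi_\bot=\xi-pe$. Since $e\perp\dot e$,
\[
\dot p=-|\vp|^2p+\dot e\trn\xi,\qquad
\dot\xi_\bot=-(\dot e\trn\xi_\bot)\,e-p\,\dot e,\qquad |\dot\xi_\bot|\le|\dot e| .
\]
Hence $|p(t_+)|\le\exp(-\int|\vp|^2)+L$ and $|\xi_\bot(t_+)-\xi_\bot(t_-)|\le L$. Adding these bounds proves statement 1.

For statement 2, put $r=p/|\xi|$, so that $r(t_-)=0$. Then
\[
\tfrac{d}{dt}\ln|\xi|=-|\vp|^2r^2,\qquad
\dot r=-|\vp|^2r(1-r^2)+\dot e\trn\xi/|\xi| .
\]
If $|r|\le\frac43\de$, then $1-r^2\ge\frac{65}{81}>\frac34$. Thus $|r|$ strictly decreases whenever $|r|=\frac43\de$, and so $|r|\le\frac43\de$ throughout. Consequently, $\frac{d}{dt}|r|\le|\dot e|-\frac34|\vp|^2|r|$ almost everywhere. Integration gives $\int|\vp|^2|r|\le\frac43L$. Therefore $\int|\vp|^2r^2\le\frac{16}{9}\de L\le2\de L$.
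\end{proof}

\section{Proof of Theorem~\ref{Thm:upper}}
\begin{proof}
Applying statement 2 of Lemma~\ref{Lem:est} over an increasing number of periods shows that
\begin{equation}\label{slow}
|\dot e|\le\de|\vp|^2,\quad 0<\de\le\tfrac13\qquad\Longrightarrow\qquad
\la(K)\le\frac{2\de}{T}\int_0^T|\dot e|\,dt .
\end{equation}
Let $\underline k$ be the least eigenvalue of $K$, let $\kappa=\kappa(K)$, and put $\Omega=\sqrt\kappa\,\max|\dot b|/\min|b|$. Then $|\dot e|\le|\dot\vp|/|\vp|\le\Omega$ and $|\vp|^2\ge\underline k\min|b|^2$.

If $\underline k\min|b|^2\ge3\Omega$, then \eqref{slow} gives $\la(K)\le\frac23\Omega$. Otherwise, \eqref{Liouville} gives
\[
\la(K)\le\frac{\kappa\,\underline k\,\max|b|^2}{n}\le\frac32\,\kappa\,\Omega\,\frac{\max|b|^2}{\min|b|^2}.
\]
Each of the two estimates implies the assertion.
\end{proof}

\section{Proof of Lemma~\ref{Lem:model}}
\begin{proof}
Let $\Psi_\al$ be the transition matrix of \eqref{model}, let $\ee_1,\ee_2$ be the standard basis, and put $\Pi=\diag(0,1)$.

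\medskip\noindent{\bf Step 1.} We prove that the limit exists. Let $\Theta'\ge2\Theta>0$. On each of $[\Theta,\Theta']$ and $[-\Theta',-\Theta]$, the direction of $\psi$ turns monotonically and stays within the angle $\sqrt\al/\Theta$ of the first axis. By Lemma~\ref{Lem:est}, both transition matrices lie within $3\sqrt\al/\Theta+\exp(-\Theta^3)$ of $\Pi$.

By the Cauchy criterion, the limits $\Psi_\al(\infty,s)$ and $\Psi_\al(s,-\infty)$ exist, uniformly for bounded $\al$. They satisfy
\[
\Psi_\al(\infty,s)=\Pi\,\Psi_\al(\infty,s),\qquad \Psi_\al(s,-\infty)=\Psi_\al(s,-\infty)\,\Pi .
\]
They tend to $\Pi$ as $s\to+\infty$ and $s\to-\infty$, respectively, so both have rank one. Their product has the form $\tau(\al)\Pi$ with $\tau$ continuous. For $\al=0$ the second coordinate is constant, so $\tau(0)=1$.

\medskip\noindent{\bf Step 2.} Let $\al^3\ge9$. Statement 2 of Lemma~\ref{Lem:est} applies on $[-\Theta,\Theta]$ with $\de=\al^{-3/2}$ and $L\le\pi$. Start a solution at the unit normal $\nu(-\Theta)$, where $\nu(s)=[\sqrt\al;-s]/|\psi(s)|$. This solution is never parallel to $\psi$, so $\nu\trn\xi$ stays positive. Since $\nu(-\infty)=\ee_2$ and $\nu(+\infty)=-\ee_2$, letting $\Theta\to\infty$ gives
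\[
-1\le\tau(\al)\le-\exp(-2\pi\al^{-3/2}).
\]

\medskip\noindent{\bf Step 3.} Take $\al=1$ and multiply the right-hand side of \eqref{model} by a complex number $\zeta$. For $\operatorname{Re}\zeta>0$, the transition matrices over $[-\Theta,\Theta]$ are holomorphic in $\zeta$ and have norm at most one. For real $\zeta>0$, the new time $\zeta^{1/3}s$ turns the equation into \eqref{model} with $\al=\zeta^{2/3}$. By Step 1 and Vitali's theorem, $\tau(\zeta^{2/3})$ extends holomorphically to the half-plane. This proves statement 1.

\medskip\noindent{\bf Step 4.} We locate the zeros. Let $\al>0$ and $g=\psi\trn\xi$. Then $\xi_1'=-sg$ and $g'=\xi_1-(s^2+\al)g$, so
\[
g''+(s^2+\al)g'+3sg=0 .
\]
Hence $w=g\exp(s^3/6+\al s/2)$ solves $H_\al w=0$. The map $\xi\mapsto w$ is a bijection between the two solution spaces, because
\[
\xi_1=g'+(s^2+\al)g,\qquad \xi_2=(g-s\xi_1)/\sqrt\al .
\]
Since $V_\al\to+\infty$, there are nonzero solutions $w_\pm$, unique up to factors, that tend to zero at $\pm\infty$. They are square integrable there, and their derivatives also tend to zero.

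The nonzero solution $\xi_\al(s)=\Psi_\al(s,-\infty)\ee_2$ is bounded, so it corresponds to a multiple of $w_-$. The solution corresponding to $w_+$ tends to zero at $+\infty$, so its value at $0$ spans the kernel of $\Psi_\al(\infty,0)$. Therefore $\tau(\al)=0$ if and only if $w_-$ and $w_+$ are proportional, that is, if and only if $0$ is an eigenvalue of $H_\al$.

The eigenvalues $E_0(\al)<E_1(\al)<\dots$ are continuous and strictly increasing in $\al\ge0$. We compare $H_\al$ with $-d^2/ds^2+(s-1)^2$, whose eigenvalues are $1,3,5,\dots$
\begin{itemize}
\item From $s^4/4\ge s^2-1$ we get $V_\al\ge(s-1)^2-2$. Hence $E_1(\al)\ge1$.
\item We have $V_1\ge(s-1)^2-1$, strictly for $s\ne\pm1$. Hence $E_0(1)>0$.
\item Take a positive test function whose square is the normal density with mean $1$ and variance $\frac13$. It gives $E_0(\frac12)\le\frac34+\frac{59}{48}-2=-\frac1{48}$.
\end{itemize}
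Thus $\tau$ has exactly one zero $\al_*$. It is the zero of $E_0$ and lies in $(\frac12,1)$.

\medskip\noindent{\bf Step 5.} We show that the zero is simple. For $\al>\al_*$ the operator $H_\al$ is positive, so $w_\pm$ have no zeros. Neither has the ground state $w_*$ of $H_{\al_*}$. Normalize all three to equal one at $s=0$, and put $j(\al)=w_-'(0)-w_+'(0)$. Green's identity gives
\[
j(\al)=\int_{-\infty}^0(V_\al-V_{\al_*})w_-w_*\,ds+\int_0^\infty(V_\al-V_{\al_*})w_+w_*\,ds .
\]
Both integrands are positive, and $V_\al-V_{\al_*}\ge(\al-\al_*)/4$. By Step 1, $w_-\to w_*$ uniformly on $[-1,0]$ as $\al\downarrow\al_*$. Hence $j(\al)\ge c(\al-\al_*)$ for some $c>0$ and all $\al>\al_*$ close to $\al_*$.

The solution $w_--w_+$ corresponds to $\xi(0)=j(\al)\ee_1$. Therefore
\[
\tau(\al)=j(\al)\cdot\psi(0)\trn\xi_\al(0)\cdot\ee_2\trn\Psi_\al(\infty,0)\ee_1 .
\]
The last two factors are continuous in $\al$. At $\al_*$ the first of them is nonzero because $w_*(0)\ne0$. The second is nonzero as well: the kernel of $\Psi_{\al_*}(\infty,0)$ is spanned by $\xi_{\al_*}(0)$, which is not parallel to $\ee_1$ because $\psi(0)\trn\ee_1=0$. Thus $\tau'(\al_*)\ne0$.
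\end{proof}

\section{Proof of Lemma~\ref{Lem:product}}
\begin{proof}
Put $\Pi=\diag(0,I_d)$ and fix $\Theta\ge1$. Split $[t_-,t_+]$ into the $m$ layers $|t-t_j|\le\ep\Theta$ and the $m+1$ remaining intervals. The constants below are independent of $\ep$, of $\Theta$, and of $F$ in a bounded set.

On a remaining interval, $|f(t)|\ge c\min_j|t-t_j|$, and $\pm e$ is the direction of $[1;\ep Fh/f]$. Hence $|\dot e|\le C\ep/f^2$. It follows that $L\le C/\Theta$ and $\|I-ee\trn-\Pi\|\le C/\Theta$. Moreover, $\int|\vp|^2\to\infty$ as $\ep\to0$. By Lemma~\ref{Lem:est}, the transition matrix over this interval is $\Pi+O(1/\Theta)+o(1)$.

In the $j$th layer, put $t=t_j+\ep s$. In the time $s$, the vector $\vp$ is replaced by $\ep^{1/2}\vp$, which converges uniformly on $[-\Theta,\Theta]$ to $[\dot f(t_j)s;\,Fh(t_j)]$. So the transition matrix converges to that of the limit equation, which we denote by $\Psi_j^\Theta$.

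The limit equation acts only in the plane spanned by the first axis and $[0;v_j]$. In the time $|\dot f(t_j)|^{2/3}s$, and after a possible reversal of the first axis, it is \eqref{model} with $\al=\al_j$. By Lemma~\ref{Lem:model}, $\Pi\Psi_j^\Theta\Pi\to\diag(0,Q_j)$ as $\Theta\to\infty$, uniformly in $F$.

All factors have norm at most one, so their errors add. Letting first $\ep\to0$ and then $\Theta\to\infty$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{Thm:main}}
\begin{proof}
Rescaling time divides the gains and the rate by $\om$ and preserves $\al(K)$. We therefore take $\om=1$ and
\[
\vp=[\sqrt{k_1}\sin t;\ \sqrt{k_2}\cos t;\ \sqrt{k_3}].
\]
With $\Sigma=\diag(-1,-1,1)$ we have $\vp(t+\pi)=\Sigma\vp(t)$. Hence the monodromy matrix is similar to $N^2$, where $N=\Sigma\,\Psi(\pi/2,-\pi/2)$. Write
\[
\det(\mu I-N)=\mu^3-c_1\mu^2+c_2\mu-c_3,\qquad c_3=\exp\bigl(-\tfrac\pi2(k_1+k_2+2k_3)\bigr).
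\]
Put $\al=\al(K)$ and $\beta=(k_2-k_3)/(k_2+k_3)$. Apply Lemma~\ref{Lem:product} on $[-\pi/2,\pi/2]$ with
\[
\ep=k_1^{-1/3},\qquad f=\sin t,\qquad h=[\cos t;1],\qquad F=\diag\bigl(\sqrt{\ep k_2},\sqrt{\ep k_3}\bigr).
\]
There is one crossing, of strength $\al$. The matrix $\diag(-1,1)\,Q_1$ has trace $(1-\tau(\al))\beta$ and determinant $-\tau(\al)$. Hence, as $k_1\to\infty$,
\begin{equation}\label{coeff}
c_1=\bigl(1-\tau(\al)\bigr)\beta+o(1),\qquad c_2=-\tau(\al)+o(1),
\end{equation}
uniformly for bounded $\al$ and $|\beta|<1$.

\medskip\noindent{\em Proof of statement 1.}
Choose $\al_-<\al_*<\al_+$ such that $|\tau|\le\frac12$ on $[\al_-,\al_+]$. For $(\al,\beta)\in[\al_-,\al_+]\times[-\frac12,\frac12]$, define $k_1$ by
\[
k_1+\tfrac12(3-\beta)\,\al\,k_1^{1/3}=6\la .
\]
This is the equation $k_1+k_2+2k_3=6\la$. Its solution is continuous in $(\al,\beta)$ and tends to infinity uniformly as $\la\to\infty$.

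By \eqref{coeff}, for large $\la$ the function $c_1$ has opposite signs on the sides $\beta=\pm\frac12$, and $c_2$ has opposite signs on the sides $\al=\al_\pm$. By the Poincar\'e--Miranda theorem, they have a common zero. At that point the Cayley--Hamilton theorem gives $N^3=c_3I=\exp(-3\pi\la)I$. Thus $M^3=\exp(-6\pi\la)I$, as required.

\medskip\noindent{\em Proof of statement 2.}
Since $k_1\ge k_2$, we have $|\dot\vp|^2\le k_1$ and $|\vp|^2\ge k_2+k_3$. So $|\dot e|\le\al^{-3/2}|\vp|^2$. A nontrivial linear combination of the components of $\vp$ has at most two zeros per period. Hence the spherical curve $e$ meets each great circle at most twice, and by Crofton's formula its length is at most $2\pi$. If $\al^3\ge9$, then \eqref{slow} gives $\la(K)\le2\al^{-3/2}$.

Now let $\la(K)\to\infty$. Then eventually $\al^3<9$, and \eqref{Liouville} forces $k_1\to\infty$. Also $\rho(N)\to0$, so $c_1,c_2\to0$. By \eqref{coeff}, $\tau(\al)\to0$ and $\beta\to0$. Since $\tau$ is continuous on $[0,9^{1/3}]$ and vanishes only at $\al_*$, we get $\al\to\al_*$. This proves \eqref{ridge}.

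\medskip\noindent{\em Proof of statement 3.}
By statement 1, the supremum tends to infinity. Along any sequence with $\la(K)\to\infty$, relation \eqref{ridge} gives $\kappa(K)\sim2k_1^{2/3}/\al_*$. Therefore
\[
\la(K)\le\frac{k_1+k_2+2k_3}{6}\sim\frac16\Bigl(\frac{\al_*\kappa(K)}{2}\Bigr)^{3/2}.
\]
This is the upper estimate. For the gains of statement 1 the inequality is an equality, and such gains exist for every large $\la$. This gives the lower estimate.

\medskip\noindent{\em Proof of statement 4.}
Let $N(\zeta)$ and $c_i(\zeta)$ correspond to $\dot\xi=-\zeta\vp\vp\trn\xi$; for real $\zeta>0$ this is the system with gain $\zeta K$. For $\operatorname{Re}\zeta>0$ these functions are holomorphic, and $\|N(\zeta)\|\le1$. Hence $|c_i(\zeta)|\le3$. We must show that
\[
\inf_K\ \max_{1-\vartheta\le\zeta\le1+\vartheta}\rho\bigl(N(\zeta)\bigr)^2
\]
lies between two positive multiples of $\vartheta$ for small $\vartheta$.

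Let $\vartheta\le\frac14$, and take the gains constructed above with $c_1(1)=c_2(1)=0$ and $c_3(1)\le\vartheta^2$. On the interval, Cauchy's estimates give $c_1(\zeta),c_2(\zeta)=O(\vartheta)$ with absolute constants. Also $c_3(\zeta)=c_3(1)^\zeta\le\vartheta^{3/2}$. Every eigenvalue has modulus at most $2\max_i|c_i|^{1/i}$, so $\rho(N(\zeta))^2=O(\vartheta)$.

Conversely, suppose that the maximum is $o(\vartheta)$ along some sequence of gains with $\vartheta\to0$. Since $|c_2|\le3\rho(N)^2$, both $c_2(1)$ and $c_2(1+\vartheta)$ are $o(\vartheta)$. By the mean value theorem, $c_2'$ tends to zero at some points tending to $1$. On the other hand, $\la(K)\to\infty$, so statement 2 and \eqref{coeff} give $c_2(\zeta)\to-\tau(\al_*\zeta^{2/3})$ for each $\zeta>0$. By Vitali's theorem, the derivatives converge uniformly near $\zeta=1$. Hence $\tau'(\al_*)=0$, which contradicts Lemma~\ref{Lem:model}.
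\end{proof}

\section{Proof of Theorem~\ref{Thm:general} and a related claim}
\begin{proof}
Put $d=n-1$, take $t_0=0$, and let $h=[f_0;\dots;f_{d-1}]$.

\medskip\noindent{\bf Step 1.} We create $d$ consecutive crossings. For small $\eta>0$, put $t_j=j\eta$, $j=1,\dots,d$, and $Z=\diag(1,\eta^{-1},\dots,\eta^{1-d})$. As $\eta\to0$, we have $\eta^{-i}f_i(\eta s)\to s^i$ in $C^1$ on bounded sets. Thus $Zh(t_j)\to[1;j;\dots;j^{d-1}]$, and the vectors $h(t_j)$ form a basis of $\R^d$.

There is therefore a unique function $f=f_d-a\trn h$ that vanishes at $t_1,\dots,t_d$. It satisfies $a=O(\eta)$ and
\begin{equation}\label{slope}
\eta^{-d}f(\eta s)\to P(s)\triangleq\prod_{j=1}^d(s-j),\qquad
\dot f(t_j)=\eta^{d-1}\bigl(P'(j)+o(1)\bigr).
\end{equation}
On a fixed small interval $[-\bar t,\bar t]$ we have $f^{(d)}\ne0$ for all small $\eta$. By Rolle's theorem, $t_1,\dots,t_d$ are the only zeros of $f$ there.

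A constant linear change of $z$ brings $b$ to the form $[f;h]$. It acts on $K$ by congruence, preserves the multipliers, and changes $\kappa(K)$ by a factor that is bounded for fixed $\eta$. In these coordinates we take
\begin{equation}\label{gain}
K=\diag\bigl(\ep^{-3},\ \ep^{-1}F\trn F\bigr)
\end{equation}
with $F$ invertible. Then $\vp$ has the form required in Lemma~\ref{Lem:product}.

\medskip\noindent{\bf Step 2.} We parametrize $F$ by a small upper triangular matrix $U=D+Y$, where $D$ is diagonal and $Y$ is strictly upper triangular. Define $\al_j$ near $\al_*$ by
\[
\tau(\al_j)=\frac{D_{jj}}{1+D_{jj}},
\]
which is possible since $\tau'(\al_*)\ne0$. Let $v_1,\dots,v_d$ be the columns of $(I-Y-Y\trn)^{1/2}$. They are independent unit vectors with $v_i\trn v_j=-Y_{ij}$ for $i<j$. Define $F=F(U)$ by
\[
Fh(t_j)=\sqrt{\al_j}\,|\dot f(t_j)|^{1/3}\,v_j,\qquad j=1,\dots,d .
\]
These $\al_j$ and $v_j$ agree with those of Lemma~\ref{Lem:product}.

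We use the classical correspondence between successive relaxed projections and the over-relaxation method \cite{BE}. In the basis $v_1,\dots,v_d$, the map $Q_j$ changes only the $j$th coordinate. So the coordinates $p$ and $p^+$ of a vector before and after the application of $Q_d\cdots Q_1$ satisfy
\[
(1+D_{jj})\,p_j^+-\sum_{i<j}Y_{ij}\,p_i^+=D_{jj}\,p_j+\sum_{i>j}Y_{ji}\,p_i .
\]
Hence, in this basis, $Q_d\cdots Q_1$ has the matrix
\[
S(U)=(I+D-Y\trn)^{-1}U .
\]
For $U=0$ this matrix vanishes, and Lemma~\ref{Lem:product} gives $\Psi(\bar t,-\bar t)\to0$ as $\ep\to0$. The rest of the period does not increase $|\xi|$. Thus $\rho(M)\to0$, which proves statement 1.

\medskip\noindent{\bf Step 3.} Now assume (G) and $d\ge2$. For small $\eta$, the remaining zeros $t_{d+1},\dots,t_m$ of $f$ in $[-\bar t,T-\bar t]$ are simple, their number is fixed, and they converge to the other zeros of $f_d$. At these zeros, $\dot f$ and $f_{d-1}$ have nonzero limits.

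For $l>d$, write $h(t_l)=\sum_{j\le d}a_{lj}h(t_j)$. We have
\[
\eta^{d-1}Zh(t_l)=[0;\dots;0;f_{d-1}(t_l)]+o(1),\qquad
\sum_{j=1}^d\frac{[1;j;\dots;j^{d-1}]}{P'(j)}=[0;\dots;0;1].
\]
Hence $a_{lj}=\eta^{1-d}\bigl(f_{d-1}(t_l)/P'(j)+o(1)\bigr)$. Together with \eqref{slope}, this gives
\[
Fh(t_l)=\eta^{-2(d-1)/3}f_{d-1}(t_l)\bigl(\hat v+o(1)\bigr),\qquad
\hat v=\sum_{j=1}^d\frac{\sqrt{\al_j}\,|P'(j)|^{1/3}}{P'(j)}\,v_j ,
\]
uniformly for small $U$. Therefore $\al_l\to\infty$ and $\tau(\al_l)\to-1$. All the $Q_l$ with $l>d$ thus tend to the same reflection, the one that reverses $\hat v$.

Consequently, as $\eta\to0$, the matrix of $Q_m\cdots Q_1$ in the basis $v_1,\dots,v_d$ tends to $R(U)S(U)$, uniformly for small $U$. One of two cases occurs:
\begin{enumerate}
\item[(a)] $m-d$ is odd, $R$ is continuous, and $R(0)=I-2vv\trn$ for a unit vector $v$ with no zero component;
\item[(b)] $m-d$ is even, and $R\equiv I$.
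\end{enumerate}

\medskip\noindent{\bf Step 4.} For a square matrix $A$ of size at least $d$, let $c(A)\in\R^d$ consist of the $d$ coefficients that follow the leading one in $\det(\mu I-A)$. The next statement is proved in Appendix~\ref{App:claim}.

\begin{statement}\label{Claim}
In both cases there are an affine family $U(\gamma)$, $\gamma\in[-1,1]^d$, of arbitrarily small upper triangular matrices, and an invertible matrix $\Gamma$, such that
\[
\bigl\|\Gamma\,c\bigl(R(U(\gamma))\,S(U(\gamma))\bigr)-\gamma\bigr\|_\infty\le\tfrac12\qquad\text{on }[-1,1]^d .
\]
\end{statement}

Fix this family. Then fix $\eta$ so small that the same inequality holds for $Q_m\cdots Q_1$ with the bound $\frac23$. Given $\Delta\in(0,1)$, define $\ep=\ep(\gamma)$ by
\begin{equation}\label{eps}
\ep^{-3}\int_0^Tf^2\,dt+\ep^{-1}\int_0^T|F(U(\gamma))h|^2\,dt=|\ln\Delta| .
\end{equation}
This function is continuous in $\gamma$ and tends to zero uniformly as $\Delta\to0$. The monodromy matrix $M(\gamma)$ for the gain \eqref{gain} has determinant $\Delta$. By Lemma~\ref{Lem:product}, for small $\Delta$,
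\[
\|\Gamma c(M(\gamma))-\gamma\|_\infty\le\tfrac56\qquad\text{on }[-1,1]^d .
\]

Let $c^\circ\in\R^d$ consist of the corresponding coefficients of $\prod_i(\mu-\mu_i)$. If $\rho_0$ is small enough, then $\Delta\le\rho_0^n$ is small and $\|\Gamma c^\circ\|_\infty\le\frac16$. The continuous map
\[
\gamma\mapsto\gamma-\Gamma\bigl(c(M(\gamma))-c^\circ\bigr)
\]
then sends the cube into itself. By Brouwer's theorem it has a fixed point, at which $c(M)=c^\circ$. Since also $\det M=\Delta$, the multipliers are $\mu_1,\dots,\mu_n$.

The matrices $F(U(\gamma))$ form a compact set of invertible matrices. Hence \eqref{gain} and \eqref{eps} give $\kappa(K)=O(\ep^{-2})=O(|\ln\Delta|^{2/3})$. This proves statement 2.

For statement 3, take $\mu_1=\dots=\mu_n=\exp(-\la T)$. Then equality holds in \eqref{Liouville}, and $\kappa(K)\le C(nT\la)^{2/3}$, which gives the lower estimate. Condition (G) implies that $b$ is nowhere zero, so Theorem~\ref{Thm:upper} gives the upper estimate.
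\end{proof}

\section{Proof of Claim~\ref{Claim}}\label{App:claim}
\begin{proof}
Let $D_k=\diag(0,1,\dots,k-1)$, let $\ee_1$ be the first basis vector, and let $\one$ be the vector of ones. We use the pole placement theorem: if a single-input pair $(A,g)$ is controllable, then the non-leading coefficients of $\det(\mu I-A-gp\trn)$ form an invertible affine function of $p$.

\medskip\noindent{\em Case (a).}
Put $R_0=R(0)$. The pair $(R_0D_d,R_0\ee_1)$ is controllable. Otherwise, the Hautus test gives $w\ne0$ and $\mu$ with
\[
w_1=0,\qquad D_dw=\mu\,(w-2vv\trn w).
\]
If $\mu=0$, then $w=0$. If $\mu\ne0$, the first row gives $v\trn w=0$. Then $w$ is an eigenvector of $D_d$, hence a multiple of a basis vector, and it is orthogonal to $v$. This is impossible because $v$ has no zero component.

Take $U=\de(D_d+\ee_1p\trn)$ with $p\in\R^d$. As $\de\to0$,
\[
c\bigl(\de^{-1}R(U)S(U)\bigr)\to c\bigl(R_0D_d+R_0\ee_1p\trn\bigr)
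\]
locally uniformly in $p$. The limit is an invertible affine map of $p$, so it has a zero with invertible derivative.

\medskip\noindent{\em Case (b).}
The pair $(D_{d-1}+\one\one\trn,\ee_1)$ is controllable. Indeed, let $w$ be an eigenvector with $w_1=0$. The first row gives $\one\trn w=0$. Then $w$ is an eigenvector of $D_{d-1}$ orthogonal to $\one$, which is impossible.

Put $W(p)=D_{d-1}+\ee_1p\trn$ for $p\in\R^{d-1}$, and choose $p_0$ such that $W(p_0)+\one\one\trn$ is nilpotent. Its trace is zero, so the first diagonal entry of the triangular matrix $W(p_0)$ is negative. Hence $\det W(p_0)\ne0$. Take
\[
U=\begin{bmatrix}\de\,W(p)&\sqrt\de\,\one\\ 0&\de\sigma\end{bmatrix},\qquad \sigma\in\R .
\]
We have
\[
\det\bigl(\mu I-\de^{-1}S(U)\bigr)=\frac{\det\bigl(\de\mu(I+D-Y\trn)-U\bigr)}{\de^{d}\det(I+D)} .
\]
In the numerator, multiply the last column by $\sqrt\de$ and divide the last row by $\sqrt\de$. As $\de\to0$, the quotient converges, locally uniformly in $(p,\sigma)$, to
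\[
\det\begin{bmatrix}\mu I-W(p)&-\one\\ -\mu\one\trn&\mu-\sigma\end{bmatrix}
=\mu\det\bigl(\mu I-W(p)-\one\one\trn\bigr)-\sigma\det\bigl(\mu I-W(p)\bigr).
\]
At $(p_0,0)$ this polynomial equals $\mu^d$. For $\sigma=0$ its constant term is zero, and its other non-leading coefficients form an invertible affine function of $p$. The derivative of the constant term with respect to $\sigma$ is $\pm\det W(p_0)\ne0$. Thus the limit of $c(\de^{-1}S(U))$ has a zero with invertible derivative at $(p_0,0)$.

\medskip
In both cases, identify a small cube of parameters centered at the zero with $[-1,1]^d$. Multiply the limit map by the inverse of its derivative at the center. If the cube is small enough, the resulting map is within $\frac14$ of the identity. For small $\de$, the same operation applied to $c(\de^{-1}RS)$ gives a map within $\frac12$ of the identity. Finally,
\[
c(\de^{-1}RS)=\diag(\de^{-1},\dots,\de^{-d})\,c(RS),
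\]
and this diagonal matrix is absorbed into $\Gamma$.
\end{proof}

\end{document}
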